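# Multilevel Sampling Pursuit: Sparse Recovery from Near-Regular Expanders in Expected Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized sparse recovery algorithm, called *Multilevel Sampling Pursuit (MSP)*, that reads only part of the measurement matrix. It applies to every expander matrix with expansion loss $\epsilon<1/3$ on sets of a sufficiently large size $O(k)$, and with right degrees at most a constant times the average. From $m\le n$ noisy measurements of an $n$-dimensional signal, it finds a $k$-sparse approximation with the $\ell_1/\ell_1$ guarantee in expected time $O(n)$. The failure probability is exponentially small in $1+k/d$, where $d$ is the left degree. For $m=O(k\log(n/k))$, the best earlier bound we know for this class of matrices is $O(n\log(n/k))$. When the matrix is given by adjacency lists, we show that $O(n)$ is optimal and that no deterministic algorithm improves the earlier bound. With a precomputed index of polynomial size, the expected time drops to $O(m+n^{1-\Omega(1/\log m)})$ at constant failure probability.

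## I. Introduction

In stable sparse recovery, a signal $x\in\mathbb R^n$ is observed through a short sketch $b=Ax+\mu$, where $A$ is an $m\times n$ matrix and $\mu$ is noise. The task is to find a $k$-sparse vector $x^*$ with

$$\|x-x^*\|_1=O\big(\|x-x^{(k)}\|_1+\|\mu\|_1\big). \tag{1}$$

Here $x^{(k)}$ keeps the $k$ largest entries of $x$, and the columns of $A$ have unit $\ell_1$ norm. Adjacency matrices of expanders achieve this with $m=O(k\log(n/k))$ rows and $d=O(\log(n/k))$ nonzeros per column [2]. This number of rows is optimal [3].

Berinde and Indyk [1] showed that Sequential Sparse Matching Pursuit (SSMP) achieves (1) for every sufficiently good expander. When the right degrees are $O(nd/m)$, it takes time $O(nd(d+\log n)\log(\|x\|_1/\eta))$, where $\eta$ is the noise level. The fastest earlier algorithm we know for arbitrary good expanders is Expander Matching Pursuit (EMP) [4], which takes time $O(nd)$. This is also the time needed to read the matrix.

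In this paper we show that the matrix need not be read in full. MSP samples the edges around the large measurements and dismisses a typical column after a constant number of probes. Sampling misses some large coordinates. These are found by a recursive call with half the sparsity, which costs about half as much. The call amplifies the noise, and one more sampled step removes the amplification. For expanders with optimal parameters and right degrees $O(nd/m)$, the bounds compare as follows.

| Algorithm | Decoder | Time |
|---|---|---|
| SSMP [1] | deterministic | $O(n\log(n/k)\log n\,\log(\lVert x\rVert_1/\eta))$ |
| EMP [4] | deterministic | $O(n\log(n/k))$ |
| MSP | randomized | $O(n)$ expected |
| MSP with an index | randomized | $O(m+n^{1-\Omega(1/\log m)})$ expected |

The matrix is fixed, and the signal and the noise may depend on it. Only the decoder uses randomness. Given adjacency lists alone, we prove that the second bound is optimal for deterministic decoders and the third for randomized ones.

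MSP needs no estimate of $\eta$, and its running time bound does not depend on the magnitudes in $x$. It also satisfies a stronger guarantee than (1), under which $\Omega(d)$ measurements may be corrupted by arbitrary amounts. The results are asymptotic, and the constants are not optimized.

### A. Related work

**Recovery from arbitrary expanders.** Besides EMP and SSMP, the known decoders include $\ell_1$ minimization [2], Sparse Matching Pursuit (SMP) [5], and the voting algorithms of [6], [7]. See [7] for a comparison of running times. We use the edge ordering argument of [2], and the median updates and sparsification of [5], [1].

**Specially designed matrices.** Faster decoding is known when the matrix is built for the decoder. For constant $\beta>0$, Porat and Strauss [8] obtain time $O(k(n/k)^\beta)$, with an extra factor $\log k$ in the column sparsity. Gilbert, Li, Porat and Strauss [9] obtain time $k^{1+\beta}\,\mathrm{polylog}\,n$ for $k\le n^{1-\Omega(1)}$, without a stated guarantee for measurement noise (see Table 1 of [9]). We do not improve those running times. Our setting is that of [1], where the decoder may rely only on expansion and degrees.

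**Coding theory.** Our rule for growing a set of candidate coordinates comes from Viderman's decoder for expander codes [10], as does the range $\epsilon<1/3$. A related two-phase method for nonnegative signals appears in [11].

**Algorithmic tools.** Halving the sparsity in stages is standard [12], [8]. Correcting the error both before and after a recursive call follows the pattern of multigrid methods. We also use Wald's sequential test [13] and a push-relabel procedure [14]; the speed of matching algorithms on expanders was exploited in [15]. The index is an instance of locality-sensitive hashing [16], [17].

## II. Preliminaries

### A. Expanders

Let $G$ be a simple bipartite graph with $n$ left vertices, called *columns*, and $m$ right vertices, called *rows*. We write $\Gamma(S)$ for the neighborhood of a vertex set $S$.

*Definition 1:* $G$ is a *$(K,d,\epsilon)$-expander* if all columns have degree $d$, and $|\Gamma(S)|\ge(1-\epsilon)d|S|$ for every set $S$ of at most $K$ columns.

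The measurement matrix $A$ is the adjacency matrix of $G$ divided by $d$. It satisfies $\|Av\|_1\ge(1-2\epsilon)\|v\|_1$ for all $K$-sparse $v$ [2].

Let $\Delta$ be the largest row degree. We call $G$ *near-regular* if $\Delta=O(nd/m)$, as is assumed in the running time analysis of [1]. For $k\le\min(K,n)$, expansion gives $m\ge(1-\epsilon)kd$. Thus $kd=O(m)$, and near-regular graphs have $k\Delta=O(n)$.

### B. Truncated norms

For $\tau\in(0,\infty]$, a signal $v$ and a measurement vector $y$, define

$$\Phi_\tau(v)=\sum_i\min(|v_i|,\tau),\qquad \Psi_\tau(y)=\Phi_{\tau/d}(y)=\frac1d\sum_j\min(d|y_j|,\tau).$$

Both are nondecreasing in $\tau$ and equal the $\ell_1$ norm at $\tau=\infty$. Since $\min(|\cdot|,\tau)$ is subadditive, both satisfy the triangle inequality, and $\Psi_\tau(Av)\le\Phi_\tau(v)$.

To *split $v$ at $\sigma$* is to write $v=v'+e$, where $v'$ keeps the entries of magnitude at least $\sigma$. Then

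$$|\mathrm{supp}(v')|\le\Phi_\sigma(v)/\sigma,\qquad \|e\|_1\le\Phi_\sigma(v). \tag{2}$$

### C. Notation and model

The vector $v_L$ agrees with $v$ on $L$ and is zero elsewhere. The vector $H_s[v]$ keeps $s$ entries of largest magnitude.

The graph is stored as an array of neighbors for each column and each row. Array accesses, real arithmetic, comparisons, and draws of uniform or geometric random integers have unit cost. Sparse vectors are stored as lists, and scratch arrays are initialized lazily. Medians and $H_s$ are computed by linear-time selection. The median of an even number of values is the lower middle value.

## III. Formal statement of the results

Fix $\epsilon\in(0,1/3)$ and put $\gamma=(1-3\epsilon)/4$. Hidden constants may depend on $\epsilon$. In all upper bounds, $1\le k\le n$ and $G$ is a $(K,d,\epsilon)$-expander with

$$K=\frac{9k}{1-3\epsilon}\ \ge\ \frac{2k}{\gamma}+1 .$$

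**Theorem 1:** There are a constant $C=C(\epsilon)$ and a randomized algorithm (MSP) with the following property. Let $x$ be any $k$-sparse vector and $\mu$ any noise vector. Given $k$, an integer $u\ge1$ and $b=Ax+\mu$, the algorithm returns a $k$-sparse $x^*$ in expected time $O(u(m+k\Delta))$. For each $\tau\in(0,\infty]$,

$$\Phi_\tau(x-x^*)\le C\,\Psi_\tau(\mu) \tag{3}$$

with probability at least $1-2^{-u(1+\lfloor k/d\rfloor)}$. A deterministic variant takes time $O(m+kd\Delta)$ and satisfies (3) for all $\tau$.

The case $\tau=\infty$ is the guarantee $\|x-x^*\|_1=O(\|\mu\|_1)$ of [1]. For near-regular graphs with $m\le n$ and constant $u$, the expected time is $O(n)$. If also $d=O(\log n)$ and $k\ge\log^2n$, the failure probability is polynomially small in $n$.

If a bound $\eta\ge\|\mu\|_1$ is known, failure can be eliminated. Repeat the algorithm with $u=1$ until $\|b-Ax^*\|_1\le(C+1)\eta$. Each run passes this test with probability at least $1/2$, and by Section II-A every output that passes has error at most $3(C+2)\eta$.

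**Corollary 2:** Let $x$ be arbitrary and $b=Ax+\mu+g$, where $g$ has at most $d/(2C)$ nonzero entries, of any size. With the time and probability of Theorem 1,

$$\|x-x^*\|_1\le 2(C+1)\|x-x^{(k)}\|_1+2C\|\mu\|_1 .$$

*Proof:* Call the right side $2E$, and take a finite $\tau>2E$. Apply (3) to $x^{(k)}$ with noise $A(x-x^{(k)})+\mu+g$. Since $\Psi_\tau(g)\le\tau/(2C)$, we get $\Phi_\tau(x-x^*)\le E+\tau/2<\tau$. Hence no entry is truncated, and $\|x-x^*\|_1<\tau$. Let $\tau$ decrease to $2E$. ■

Preprocessing the graph gives a further speedup.

**Theorem 3:** Suppose in addition that $G$ is near-regular and $2\le m\le n$. From $G$ alone, one can build an index of size $O(nd+n^{3/2})$ in deterministic polynomial time. With this index, MSP runs in expected time

$$O\big(u\,(m+n^{1-\gamma/\ln m})\big),$$

and for each $k$-sparse $x$, each $\mu$ and each $\tau$ it satisfies (3) with probability at least $1-2^{-u}$.

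For constant $u$ this time is $o(n)$ whenever $m=n^{o(1)}$. For polylogarithmic $m$ it is $n/2^{\Omega(\log n/\log\log n)}$.

Without preprocessing, both running times in Theorem 1 are optimal. A *probe* reads one entry of an adjacency array.

**Theorem 4:** Fix $c,C'\ge1$. For every $k$ and every sufficiently large integer $D$, there is a family of near-regular $(ck,d,\epsilon)$-expanders with $n=\Theta(kD)$, $d=\Theta(\log(n/k))$ and $m=\Theta(kd)$ for which the following hold. Algorithms access the graph by probes and return $k$-sparse vectors.

(a) Suppose a randomized algorithm recovers $x$ from $Ax$ with probability at least $2/3$, for every graph in the family and every $k$-sparse $x$. Then it makes $\Omega(n)$ probes in expectation on some input.

(b) Suppose a deterministic algorithm achieves $\|x-x^*\|_1\le C'\|\mu\|_1$ for every graph in the family, every $k$-sparse $x$ and every $\mu$. Then it makes $\Omega(nd)$ probes on some input.

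## IV. Algorithm

The algorithm is shown in Figure 1. It uses the constants

$$\lambda=\epsilon+3\gamma,\qquad q=\lceil3/\gamma\rceil,\qquad h=\lceil q(2+\gamma)/3\rceil,$$

$$C_1=13/\gamma^2,\qquad C_2=32C_1,\qquad \alpha=1/(48C_1).$$

Let $T$ be the least integer with $(5/\gamma)(1-\gamma/2)^T\le\alpha$.

The inner procedure, Reduce, lowers the error by a constant factor, up to a noise term. It grows a set $L$ of candidates and then estimates their values. For the estimation, each row is divided into $q$ *tokens*, and each candidate receives $hd$ tokens of its own.

The outer procedure, Decode, places a recursive call between two calls to Reduce. A cutoff $\kappa$ decides how these two calls run. They are *exhaustive* if $s<\kappa$, and *sampled with parameter $r$* otherwise.

```
Reduce(b)
  1) Let L be empty. Repeat T times:
       R = supp(b) ∪ Γ(L)
       Q = { i not in L : |Γ(i) ∩ R| ≥ λd }
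       Exhaustive: add all of Q to L
       Sampled:    add the members of Q found by Claim 6
  2) Give each i in L exactly hd tokens on rows of Γ(i),
     using no token twice (Claim 7)
  3) Let z = 0. Repeat T times:
       y = d(b − Az)
       For each i in L, add to z_i the median of y_j
       over the tokens of i, where j is the token's row
  4) Return z

Decode(b, s, r)
  0) If s = 0, return 0
  1) b = H_{sd}[b]
  2) z1 = Reduce(b)
       Remark: at most s/4 large errors remain
  3) z2 = H_s[ z1 + Decode(b − A z1, ⌊s/2⌋, r+1) ]
       Remark: the error is at most 12 C1 C2 η
  4) Return H_s[ z2 + Reduce(b − A z2) ]
       Remark: the error is at most C2 η

MSP(b, k, u)
  1) z = Decode(b, k, c0·u)
  2) Report x* = H_k[ z + Decode(b − Az, κ − 1, 1) ]
```

*Fig. 1. Multilevel Sampling Pursuit. The integer $c_0$ is a sufficiently large constant.*

For Theorem 1 we take $\kappa=1+\lfloor k/d\rfloor$, and for Theorem 3 we take $\kappa=1$. The deterministic variant is the single call Decode$(b,k,1)$ with $\kappa=\infty$.

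### A. Implementation and the running time

Consider a call to Reduce whose input has at most $sd$ nonzeros, where $s\le2k$. All calls in Figure 1 are of this form, whatever the random choices. For the current $L$ and $R=\mathrm{supp}(b)\cup\Gamma(L)$, put

$$L^+=L\cup\{i:|\Gamma(i)\cap R|\ge(\epsilon+\gamma)d\}.$$

**Claim 5:** At all times $|L^+|\le s/\gamma$, and hence $|R|=O(sd)$.

*Proof:* List $L$ in order of insertion, followed by $L^+\setminus L$. Each listed column has at least $(\epsilon+\gamma)d$ neighbors that lie in $\mathrm{supp}(b)$ or are adjacent to earlier columns. So a prefix of length $p\le K$ satisfies

$$(1-\epsilon)dp\le sd+(1-\epsilon-\gamma)dp,$$

that is, $p\le s/\gamma$. Since $\lfloor s/\gamma\rfloor+1\le K$, the list cannot be longer than $s/\gamma$. ■

The exhaustive version finds $Q$ by scanning the edges at $R$, in time $O(sd\Delta)$.

The sampled version uses an *index of order $\ell$*. For every ordered $\ell$-tuple of rows, with repetition allowed, the index holds an array of the columns adjacent to all rows of the tuple. Its size is $O(m^\ell+nd^\ell)$. The index of order 1 is simply the given row arrays.

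**Claim 6:** For any integer $r\ge1$, one can find a subset of $Q$ that misses the members of $Q$ independently, each with probability at most $e^{-r}/2$. The expected time is

$$O\big(rs\,(dm^{\ell-1}+\Delta(1-2\gamma)^\ell)\big).$$

*Proof:* We take the union of $3r$ independent trials. A trial visits the arrays of all tuples in $R^\ell$. It selects each entry independently with probability $\min(1,(\lambda d)^{-\ell})$, passing over the other entries by geometric jumps.

Each selected column outside $L$ is tested once in that trial, as follows. Start with score zero and draw up to $d$ independent uniform neighbors $j$ of the column. After each draw, add $\mathbf 1[j\in R]-(\epsilon+2\gamma)$ to the score. Reject as soon as the score falls below $-1/\gamma$. If the column survives all $d$ draws, read all its neighbors and accept it exactly when it belongs to $Q$. Different columns use independent coins.

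Write $a_i=|\Gamma(i)\cap R|$, so that column $i$ occurs in $a_i^\ell$ visited arrays. A column $i\in Q$ is selected with probability at least $1-1/e$. Its score increments $X$ have mean at least $\gamma$ and lie in an interval of length 1. Hoeffding's lemma gives

$$\mathbb E\,e^{-8\gamma X}\le e^{-8\gamma^2+(8\gamma)^2/8}=1 .$$

Thus $\exp(-8\gamma\cdot\text{score})$ is a nonnegative supermartingale, and it reaches $e^8$ with probability at most $e^{-8}$. So a trial accepts $i$ with probability more than $1/2$. All trials miss $i$ with probability at most $8^{-r}\le e^{-r}/2$.

We now bound the cost of one trial. It visits $|R|^\ell=O(sdm^{\ell-1})$ arrays. By Claim 5, the columns of $L^+$ account for $O(sd^\ell)$ entries and $O(sd)$ testing time.

A column outside $L^+$ has $a_i/(\lambda d)\le1-2\gamma$. The expected number of selected entries from such columns is therefore at most

$$(1-2\gamma)^{\ell-1}\sum_i\frac{a_i}{\lambda d}\le(1-2\gamma)^{\ell-1}\frac{|R|\Delta}{\lambda d}=O\big(s\Delta(1-2\gamma)^\ell\big).$$

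For such a column the increments have mean at most $-\gamma$, and the final score is at least $-1/\gamma-1$. By Wald's identity, the expected number of draws is at most $(1/\gamma+1)/\gamma$. The exact count happens only after $d$ draws, so the whole test has constant expected cost. ■

**Claim 7:** The tokens in line 2 of Reduce can be assigned in time $O(sd)$.

*Proof:* Initially every token has price 0 and no owner. Each column of $L$ keeps a pointer into a cyclic list of its $qd$ adjacent tokens. While some column owns fewer than $hd$ tokens, one such column examines its next token. If the column is on its $a$-th pass through its list and the price is below $a$, it becomes the owner and sets the price to $a$. Keeping the deficient columns on a stack makes each examination take constant time.

At any moment, let $L_a$ be the set of columns that have begun pass $a$. Prices never decrease, so every token adjacent to $L_{a+1}$ has price at least $a$. Its owner set that price, and therefore lies in $L_a$. No column owns more than $hd$ tokens, so expansion gives

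$$q(1-\epsilon)d\,|L_{a+1}|\le hd\,|L_a| .$$

We have $h/q\le(2+2\gamma)/3$ and $1-\epsilon=(2+4\gamma)/3$. Hence $|L_a|$ decreases geometrically, and there are at most $qd\sum_a|L_a|=O(d|L|)$ examinations. ■

Line 3 of Reduce takes time $O(sd)$. So does the remaining work in Decode$(\cdot,s,\cdot)$, if we charge line 1 to the caller. At depth $j$ of the recursion, the sparsity is at most $k/2^j$ and the sampling parameter is $c_0u+j$. Summing over the depths and using $kd=O(m)$, the expected time of MSP is

$$O\big((\kappa-1)d\Delta+u\,m^\ell+u\,k\Delta(1-2\gamma)^\ell\big). \tag{4}$$

With $\ell=1$ and $\kappa=1+\lfloor k/d\rfloor$, this is $O(u(m+k\Delta))$. The same summation gives $O(m+kd\Delta)$ for the deterministic variant.

For Theorem 3, take $\kappa=1$ and $\ell=\max(1,\lfloor\ln n/(2\ln m)\rfloor)$. If $\ell>1$ then $d^\ell\le m^\ell\le\sqrt n$, which gives the stated index size. Moreover, $(1-2\gamma)^\ell\le2n^{-\gamma/\ln m}$ and $\sqrt n\le n^{1-\gamma/\ln m}$. So (4) gives the stated time.

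### B. Correctness

The main step is to show that Reduce contracts the error in every truncated norm. We prove this in Section V.

**Lemma 8:** Let $s\le2k$. Suppose that $x$ is $s$-sparse, $b$ is $sd$-sparse and $\Psi_\tau(b-Ax)\le\eta$. Then the exhaustive version of Reduce$(b)$ returns $z$ with

$$\Phi_\tau(x-z)\le\alpha\,\Phi_\tau(x)+C_1\eta .$$

For finite $\tau$, the version sampled with parameter $r$ does so with probability at least $1-Te^{-r\eta/\tau}$.

The sparsification lemma of [1] extends to truncated norms.

**Lemma 9:** If $x$ is $s$-sparse, then $\Phi_\tau(H_s[z]-x)\le2\Phi_\tau(z-x)$ for all $z$ and $\tau$.

*Proof:* Among $s$-sparse vectors, $H_s[z]$ minimizes the $\Phi_\tau$ distance to $z$. So $\Phi_\tau(H_s[z]-z)\le\Phi_\tau(x-z)$, and the triangle inequality finishes the proof. ■

The next lemma shows that the error constant does not grow with the depth of the recursion.

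**Lemma 10:** Let $x$ be $s$-sparse with $s\le k$, and let $\Psi_\tau(b-Ax)\le\eta$ with $\eta>0$. Let $z$ be the output of Decode$(b,s,r)$. If $s<\kappa$, then $\Phi_\tau(x-z)\le C_2\eta$. If $s\ge\kappa$ and $\tau\le2C_2\eta/\kappa$, the same bound holds except with probability at most

$$2T\sum_{j\ge r}e^{-j\kappa/C_2}.$$

*Proof:* We use induction on $s$. The case $s=0$ is trivial. Put $\sigma=16C_1\eta/s$. If $\tau\le\sigma$, then $\Phi_\tau(x-z)\le2s\sigma=C_2\eta$, because $x-z$ is $2s$-sparse. So assume $\sigma<\tau$.

*Line 1.* The vector $Ax$ is $sd$-sparse. By Lemma 9, applied with threshold $\tau/d$, after this line we have $b=Ax+\mu'$ with $\Psi_\sigma(\mu')\le\Psi_\tau(\mu')\le2\eta$.

*Line 2.* Lemma 8, with threshold $\sigma$ and noise bound $2\eta$, gives

$$\Phi_\sigma(x-z_1)\le\alpha s\sigma+2C_1\eta\le4C_1\eta=s\sigma/4 .$$

Split $x-z_1=x'+e$ at $\sigma$. By (2), $x'$ has at most $\lfloor s/4\rfloor$ nonzeros and $\|e\|_1\le4C_1\eta$.

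*Line 3.* The input to the recursive call is $Ax'+(Ae+\mu')$, and $\Psi_\tau(Ae+\mu')\le5C_1\eta$. Increasing the noise bound preserves the condition on $\tau$. By induction, the call returns $z'$ with $\Phi_\tau(x'-z')\le5C_1C_2\eta$. Lemma 9 then gives

$$\Phi_\tau(x-z_2)\le2(5C_1C_2+4C_1)\eta\le12C_1C_2\eta .$$

*Line 4.* The signal $x-z_2$ is $2s$-sparse, and its sketch $b-Az_2$ is $2sd$-sparse. The noise in this sketch is $\mu'$ alone; it does not include $Ae$. Lemmas 8 and 9 give

$$\Phi_\tau(x-z)\le2(12\alpha C_1C_2+2C_1)\eta=(C_2/2+4C_1)\eta\le C_2\eta .$$

If $s<\kappa$, all calls are exhaustive. Otherwise, the two uses of Lemma 8 fail with probabilities at most $Te^{-2r\eta/\sigma}$ and $Te^{-2r\eta/\tau}$. Both $2\eta/\sigma=s/(8C_1)$ and $2\eta/\tau$ are at least $\kappa/C_2$. Every call uses fresh coins, so these bounds, and the bound for the recursive call, hold conditionally on the past. Adding them proves the lemma. ■

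*Proof of Theorems 1 and 3:* The running times were established above. The deterministic guarantee is the first case of Lemma 10.

For MSP, take any $\eta>\Psi_\tau(\mu)$ and put $\sigma=\min(\tau,2C_2\eta/\kappa)$. By Lemma 10 with threshold $\sigma$, the first call gives $\Phi_\sigma(x-z)\le C_2\eta$, except with probability at most

$$\frac{2T\,e^{-c_0u\kappa/C_2}}{1-e^{-1/C_2}}\le2^{-u\kappa}.$$

The last inequality holds when $c_0$ is a large enough constant.

If $\sigma=\tau$, put $x'=0$ and $e=x-z$. Otherwise split $x-z=x'+e$ at $\sigma$, so that $x'$ has at most $\kappa/2$ nonzeros. In both cases $x'$ is $(\kappa-1)$-sparse and $\Phi_\tau(e)\le C_2\eta$.

The second call is exhaustive. Its input is $Ax'+(Ae+\mu)$, with noise at most $(C_2+1)\eta$. Lemmas 10 and 9 give

$$\Phi_\tau(x-x^*)\le2C_2(C_2+2)\eta .$$

Letting $\eta$ decrease to $\Psi_\tau(\mu)$ proves (3) with $C=2C_2(C_2+2)$. ■

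## V. Proof of Lemma 8

Write $\phi(t)=\min(|t|,\tau)$, $\Phi=\Phi_\tau$ and $\mu=b-Ax$. The noise assumption says that $\sum_j\phi(d\mu_j)\le d\eta$.

Consider one round in line 1 of Reduce. Let $w=x-x_L$ be the part of the signal that has not been found, and put $W=\sum_{i\in Q}\phi(w_i)$.

**Claim 11:** $W\ge\gamma\Phi(w)-\eta$.

*Proof:* Order $\mathrm{supp}(w)$ by nonincreasing $|w_i|$, and give each edge at such a column $i$ the weight $\phi(w_i)$. The total weight is $d\Phi(w)$. At each row, call the edge from the earliest column *first* and the other edges *late*.

By expansion, the first $p$ columns have at most $\epsilon dp$ late edges, for every $p$. The weights are nonincreasing, so summation by parts bounds the total weight of the late edges by $\epsilon d\Phi(w)$.

If $j\notin R$, then $b_j=0$ and $j$ has no neighbor in $L$. Hence

$$\sum_{i\in\Gamma(j)}w_i+d\mu_j=0 .$$

By subadditivity, the weight of the first edge at $j$ is at most the weight of the late edges at $j$, plus $\phi(d\mu_j)$. So the edges at rows outside $R$ have total weight at most $2\epsilon d\Phi(w)+d\eta$.

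By the definition of $Q$, the edges at rows of $R$ have total weight at most $dW+\lambda d\Phi(w)$. Adding the two bounds gives

$$\Phi(w)\le(2\epsilon+\lambda)\Phi(w)+W+\eta .$$

The claim follows, since $1-2\epsilon-\lambda=\gamma$. ■

**Claim 12:** Let $w'$ be the value of $w$ after the round. In the exhaustive version,

$$\Phi(w')\le(1-\gamma/2)\Phi(w)+3\eta/2 .$$

In the sampled version, this holds with probability at least $1-e^{-r\eta/\tau}$.

*Proof:* Let $M$ be the sum of $\phi(w_i)$ over the members of $Q$ that are missed. Then $\Phi(w')=\Phi(w)-W+M$. By Claim 11, it suffices to have $M\le W/2+\eta$. In the exhaustive version $M=0$.

For the sampled version, convexity gives $e^{rt/\tau}\le1+(t/\tau)e^r$ for $0\le t\le\tau$. By Claim 6,

$$\mathbb E\,e^{rM/\tau}\le\prod_{i\in Q}\Big(1+\frac{\phi(w_i)}{2\tau}\Big)\le e^{W/(2\tau)}\le e^{rW/(2\tau)} .$$

Markov's inequality gives $\Pr[M>W/2+\eta]\le e^{-r\eta/\tau}$. ■

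Apply Claim 12 to all $T$ rounds. With the probability stated in Lemma 8, the final $w$ satisfies

$$\Phi(w)\le(1-\gamma/2)^T\Phi(x)+3\eta/\gamma . \tag{5}$$

The rest of Reduce is deterministic, with $L$ and $w$ fixed. Let $v=x_L-z$ be the error on the candidates.

**Claim 13:** One iteration of line 3 replaces $v$ by a vector $v'$ with

$$\Phi(v')\le(1-\gamma)\Phi(v)+3\Phi(w)+3\eta .$$

*Proof:* Consider a token $t$ on row $j$ that is owned by $i$. Then $y_j=v_i+e_t$, where

$$e_t=\sum_{i'\in\Gamma(j)\setminus\{i\}}(v+w)_{i'}+d\mu_j .$$

So $-v'_i$ is the median of the $hd$ values $e_t$ belonging to $i$. At least half of these have magnitude at least $|v'_i|$. Summing over all owned tokens gives

$$\Phi(v')\le\frac{2}{hd}\sum_t\phi(e_t).$$

Now bound each $\phi(e_t)$ by subadditivity. A column of $L$ is adjacent to $qd$ tokens and owns $hd$ of them, so it contributes to at most $(q-h)d$ terms. A column outside $L$ contributes to at most $qd$ terms, and a noise entry to at most $q$ terms. Therefore

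$$\Phi(v')\le\frac{2(q-h)}{h}\Phi(v)+\frac{2q}{h}\big(\Phi(w)+\eta\big).$$

Since $h/q\ge(2+\gamma)/3$, the two coefficients are at most $1-\gamma$ and $3$. ■

Initially $\Phi(v)\le\Phi(x)$. After $T$ iterations, Claim 13 and (5) give

$$\begin{aligned}
\Phi(x-z)=\Phi(v)+\Phi(w)&\le(1-\gamma)^T\Phi(x)+\frac4\gamma\Phi(w)+\frac{3\eta}{\gamma}\\
&\le\frac5\gamma(1-\gamma/2)^T\Phi(x)+\Big(\frac{12}{\gamma^2}+\frac3\gamma\Big)\eta\\
&\le\alpha\,\Phi(x)+C_1\eta .
\end{aligned}$$

This proves Lemma 8. ■

## VI. Lower bounds

We now prove Theorem 4. Put

$$K_0=2ck,\qquad B=\lceil4ec\,2^{4/\epsilon}\rceil k,\qquad N=BD,\qquad d=\Big\lceil\frac4\epsilon\ln\frac{6eN}{K_0}\Big\rceil .$$

The family consists of all $(ck,d,\epsilon)$-expanders with $m=Bd$ rows, with $N$ or $N+k$ columns, and with row degrees at most $D+1$. The arrays may be in any order. Both bounds start from the following graph, whose rows form $d$ *layers* of $B$ rows each.

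**Claim 14:** There is a $(K_0,d,\epsilon/4)$-expander $G^+$ with $N$ *ordinary* and $k$ *special* columns such that:

- every column has one neighbor in each layer;
- every row has exactly $D$ ordinary neighbors;
- special column $g$ is adjacent to row $g$ of each layer.

*Proof:* In each layer, independently, partition the ordinary columns uniformly at random into $B$ groups of size $D$. Fix a set of $s\le K_0$ columns and reveal its edges, special columns first. A special edge never repeats a row. An ordinary edge repeats a row with conditional probability at most $sD/(N-s)\le2s/B$. So the probability of at least $\epsilon ds/4$ repeats is at most

$$2^{ds}(2s/B)^{\epsilon ds/4}\le\big(s/(eK_0)\big)^{\epsilon ds/4}.$$

There are at most $(2eN/s)^s$ such sets. By the choice of $d$, the product of these two quantities is at most $3^{-s}$. The sum over $s\ge1$ is less than 1. ■

### A. Randomized decoders

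Present $G^+$ with its column names permuted uniformly at random. Order each column array by layer, and order each row array independently at random. Let $x$ be the indicator vector of the special columns. The sketch $Ax$ does not depend on these random choices.

A column is *touched* when its array is probed or its name is returned by a probe. We tell the algorithm the identity in $G^+$ of every touched column, and we may assume that no probe is repeated. Given the history, the untouched names are matched uniformly with the untouched columns, and the unprobed entries of each row are in uniform order.

Consider the first $P=\lfloor kD/40\rfloor\le N/2$ probes. A probe into the array of an untouched name touches a special column with probability at most $2k/N\le2/D$. Each row contains at most one special column. So a probe into a row that has had fewer than $D/2$ probes finds a special column with probability at most $2/D$. At most $2P/D$ rows receive $D/2$ or more probes.

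The expected number of special columns touched is therefore at most $4P/D\le k/10$. All $k$ are touched with probability at most $1/10$.

Suppose the algorithm stops within $P$ probes and leaves a special column untouched. The name of that column is uniform among at least $N/2$ names. It lies in $\mathrm{supp}(x^*)$ with probability at most $2k/N$, which is at most $1/10$ for $D\ge20$.

Thus the algorithm succeeds within $P$ probes with probability at most $1/5$. It must make more than $P=\Omega(n)$ probes with probability at least $2/3-1/5$. This proves (a). ■

### B. Deterministic decoders

Put $\delta=1/(5C')$ and let $D\ge\max(4/\delta,8/\epsilon)$. Call the $kd$ neighbors of the special columns *special rows*. Let $b$ equal $1/d$ on the special rows and zero elsewhere, and let $G_0$ be $G^+$ without its special columns.

Run the algorithm on $G_0$ and $b$. This is a valid input, with signal zero and noise $b$. Suppose it returns $x^*$ after $P\le\delta kdD/4$ probes. We modify the graph, without changing any probed entry, so that $x^*$ becomes a wrong answer.

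Call an edge *seen* if it was probed from either end. At most $P/(\delta d)\le N/4$ columns have more than $\delta d$ seen edges. So we can choose distinct columns $i_1,\dots,i_k$ outside $\mathrm{supp}(x^*)$, each with at most $\delta d$ seen edges.

Call an edge *blocked* if it is seen or is incident to some $i_g$. Call a special row *good* if at most $D/2$ of its edges are blocked. The number of special rows that are not good is at most $2(P+kd)/D\le\delta kd$.

Let each good row spread one unit of flow evenly over its unblocked edges. Each column receives at most $2d/D$. By integrality of flows, each good row can choose one unblocked *partner edge* so that every column has at most $\lceil2d/D\rceil\le\epsilon d/2$ partner edges.

Now consider each $g\le k$ and each layer. If row $g$ of the layer is good and the edge of $i_g$ in that layer is unseen, exchange the row endpoints of this edge and of that row's partner edge. Overwrite the affected array entries in place. The exchanges involve disjoint pairs of unseen edges. The resulting graph $G_1$ has the same degrees and the same probed entries, and every column still has one neighbor per layer.

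To check expansion, take a set $S$ of at most $ck$ columns. Let $S^+$ consist of $S$ and the special columns $g$ with $i_g\in S$. In $G^+$, the edges at $S^+$ have at most $(\epsilon/4)d|S^+|\le\epsilon d|S|/2$ repeats of rows. In $G_1$, discard the moved partner edges at $S$, of which there are at most $\epsilon d|S|/2$. The remaining edges at $S$ correspond injectively to edges at $S^+$ with the same rows. Hence $S$ has at least $(1-\epsilon)d|S|$ neighbors, and $G_1$ belongs to the family.

Let $x$ be the indicator vector of $\{i_1,\dots,i_k\}$, and let $A_1$ be the matrix of $G_1$. Column $i_g$ is adjacent to row $g$ of a layer for all but at most $2\delta kd$ pairs of $g$ and layer. So $\|b-A_1x\|_1\le4\delta k$. On $G_1$ the algorithm still returns $x^*$, and

$$\|x-x^*\|_1\ge k>4\delta kC' .$$

This contradicts its guarantee. Therefore $P>\delta kdD/4=\Omega(nd)$, which proves (b). ■
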